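# The Price of Agility in Online Model Selection: Optimal Adaptation Lag via Self-Financed Bets

Claude

*Autonomous unpublished manuscript*

## Abstract

An online model selector should have small regret on every loss sequence, and it should move quickly when the best model changes. We determine how quickly it can move. Suppose that the worst-case regret over $T$ rounds must be at most $R$, and that the losses after a change are drawn from a law $Q$. The least lag that can be guaranteed after every history is $\log(T/R)/\kappa(Q)\pm O(\log\log(T/R))$ rounds, where $\kappa(Q)$ is the Kullback–Leibler divergence from $Q$ to the nearest law under which another model is best. If the earlier losses are drawn from a law $P$, the least lag is $(1/\mathrm{KL}(Q\|P)+o(1))\log(T/R)$. One algorithm attains both limits without knowing $P$ or $Q$ and without parametric assumptions. It wraps any base algorithm and pays for departures from it with the profits of earlier departures. The same algorithm attains the exact constant in front of $\log T$ for tracking the best expert in piecewise-stationary environments.

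## 1 Introduction

A predictive model deployed on a data stream can become obsolete at any time. Online model selection (OMS) responds by keeping several models and reweighting them as their losses arrive. A selector is *robust* if no loss sequence can give it large regret. It is *agile* if its weight moves soon after the best model changes.

Robustness is well understood. Fixed Share [11] competes with switching sequences of experts, and later algorithms do so without tuning and with data-dependent bounds [5, 13, 21, 29]. Some also recover from a stochastic change with gap $\delta$ at a cost of $O(\log(KT)/\delta)$ for $K$ experts [21]. These results give orders of growth, but they do not identify the fastest possible recovery.

Takemura, Matsuno and Sakuma [28] observed that this recovery can take hundreds of rounds, and they described a trade-off between robustness and agility. They proposed very large learning rates, protected by a rule that discards a rate once it has done too much harm. Their algorithm adapts within a few rounds in experiments. However, their improved bound assumes that a suitable rate has not been discarded, and they give no lower bound for general algorithms. The trade-off itself remained undetermined.

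Quickest change detection answers a related question exactly. Lorden [20] and Lai [15] found the least detection delay at a given false-alarm rate, and betting-based detectors extend this theory to nonparametric classes [23, 26]. These results assume a probabilistic model before the change. A selector that obeys a detector can be exploited by a sequence that triggers alarms and then punishes each move. Limiting the number of alarms restores robustness, but the agility is gone once the limit is reached. In online learning, related trade-offs and testing arguments have given bounds up to constant or logarithmic factors [1, 9, 10, 14].

We determine the trade-off, including its constant, for every post-change law with a unique best model. Among algorithms with worst-case regret at most $R$, the optimal lag is

$$
\frac{\log(T/R)}{\kappa(Q)}\ \text{ after the worst history},\qquad
\frac{\log(T/R)}{\mathrm{KL}(Q\|P)}\ \text{ after a history drawn from }P,
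$$

up to lower-order terms. The lower bounds hold even for algorithms that know the laws. One algorithm that knows neither attains both. To our knowledge, this is the first instance-optimal recovery guarantee for an adversarially robust selector.

The algorithm treats each proposed reallocation of weight as a bet with its own account. A bet can lose only what its account holds, which gives robustness. A correct bet compounds its capital at rate $\kappa(Q)$, which gives agility. The analysis keeps the logarithm of the capital exactly, so it needs no small-learning-rate condition.

We also obtain the exact asymptotic dynamic regret in piecewise-stationary environments, a counterpart for tracking of the Lai–Robbins formula for bandits [4, 16]. Our algorithm attains it while losing at most $\log\log T$ more than any chosen base algorithm on every sequence.

## 2 Preliminaries

Let $[K]=\{1,\dots,K\}$ with $K\ge2$. Write $\Delta_K$ for the probability simplex and $e_i$ for its vertices. Logarithms are natural.

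In round $t\in[T]$, the learner chooses $p_t\in\Delta_K$, observes $\ell_t\in[0,1]^K$, and incurs $\langle\ell_t,p_t\rangle$. The choice $p_t$ may be any measurable function of the past. This covers hints computed from earlier losses. Appendix A treats external hints, gradual drift and dependent losses.

**Robustness.** For $1\le R<T$, an algorithm is *$R$-robust* if every loss sequence satisfies
$$
\sum_{t=1}^T\langle\ell_t,p_t\rangle-\min_i\sum_{t=1}^T\ell_t(i)\le R .
$$
Hedge satisfies this with $R=\sqrt{(T/2)\log K}$ [6, Theorem 2.2]. Our lower bounds assume only this static guarantee. Our algorithm also inherits any dynamic regret bound of its base algorithm. We write $L_R=\log(T/R)$.

**Adaptation lag.** Let $Q$ be a law on $[0,1]^K$, with gaps $\delta_i(Q)=\mathbb E_Q\ell(i)-\min_k\mathbb E_Q\ell(k)$. Except in Lemma 1 and Appendix A, we assume that each law has a unique best expert $j=j(Q)$. Fix a history $h=(\ell_1,\dots,\ell_\tau)$, and draw the next $n\le T-\tau$ losses independently from $Q$. Define
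$$
N_i(h,n)=\mathbb E\sum_{t=\tau+1}^{\tau+n}p_t(i).
$$
With $n=\min\{\lfloor T/R\rfloor,T-\tau\}$, the *lag* and the *recovery cost* are
$$
\mathrm{Lag}(h,Q)=\sum_{i\ne j}N_i(h,n),\qquad \mathrm{Cost}(h,Q)=\sum_{i\ne j}\delta_i(Q)N_i(h,n).
$$
The lag is thus the expected number of rounds spent on inferior models. The window $T/R$ separates recovery from later false alarms. Our upper bounds cover all windows, and our lower bounds use only the first $O(L_R^2)$ rounds.

**Growth rates.** Moving one unit of weight from expert $i$ to a mixture $\lambda$ earns $\ell(i)-\langle\lambda,\ell\rangle\ge-1$. The best logarithmic growth rate of such a bet, in the sense of Kelly [22], is
$$
\kappa_i(Q)=\max_{\lambda\in\Delta_K}G_i(\lambda),\qquad G_i(\lambda)=\mathbb E_Q\log\bigl(1+\ell(i)-\langle\lambda,\ell\rangle\bigr).
$$
We put $\kappa(Q)=\min_{i\ne j}\kappa_i(Q)$, and we omit $Q$ when it is clear. The following duality is known [12, 17]. Appendix B proves the form we need.

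**Lemma 1.** *For any law $Q$ and expert $i$, let $\lambda^*$ maximize $G_i$ and put $Y=1+\ell(i)-\langle\lambda^*,\ell\rangle$. Then $\mathbb E_Q[1/Y]\le1$. There is a law $P^*$ under which $i$ is a best expert and $\mathbb E_Qf\le\mathbb E_{P^*}[fY]$ for all $f\ge0$. Moreover,*
$$
\kappa_i=\min\{\mathrm{KL}(Q\|P): i\text{ is a best expert under }P\},\qquad \delta_i^2/4\le\kappa_i\le\log(1+\delta_i).
$$

**Benign environments.** A *piecewise-stationary instance* consists of fixed laws $P_1,\dots,P_S$ with $P_s\ne P_{s+1}$. Let $U=\lfloor T/(2S)\rfloor$. The change times $\tau_1,\dots,\tau_{S-1}$ are independent and hidden, and $\tau_s$ is uniform on
$$
W_s=\{(2s-1)U+1,\dots,2sU\}.
$$
Set $\tau_0=0$ and $\tau_S=T$. Losses in $(\tau_{s-1},\tau_s]$ are independent draws from $P_s$. We write
$$
j_s=j(P_s),\qquad D_s=\mathrm{KL}(P_{s+1}\|P_s),\qquad D_0=\infty,
$$
with the convention $1/\infty=0$. The expected dynamic regret is
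$$
\bar R_T=\mathbb E\sum_{s=1}^S\ \sum_{\tau_{s-1}<t\le\tau_s}\langle\ell_t,p_t-e_{j_s}\rangle .
$$

## 3 Proposed Algorithm

A *strategy* $b$ supplies a row-stochastic $K\times K$ matrix $\Lambda^b_t$ before round $t$. Its row $\Lambda^b_{t,i}$ says where the weight of expert $i$ should go. In the main text, every strategy is a constant matrix.

> **Algorithm 1: Betting layer**
>
> *Input before round $t$:* a distribution $q_t\in\Delta_K$, a deposit $\rho_t\in(0,1/2]$, and a finitely supported distribution $\pi_t$ on strategies, called the *library*.
>
> Start with empty accounts, $\mu'_1=0$. In round $t$:
>
> 1. Let $F'_t=\sum_b\mu'_t(b)$. Set $\mu_t=(1-\rho_t)\mu'_t+\rho_t(1+F'_t)\pi_t$. The total capital is now $F_t=F'_t+\rho_t$.
> 2. Output the solution $p_t\in\Delta_K$ of
> $$(1+F_t)\,p=q_t+\sum_b\mu_t(b)(\Lambda_t^b)^\top p.\tag{1}$$
> 3. Observe $\ell_t$ and set $\mu'_{t+1}(b)=\mu_t(b)\,r_t(b)$, where $r_t(b)=1+\langle\ell_t,\,p_t-(\Lambda^b_t)^\top p_t\rangle\ge0$.

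After division by $1+F_t$, the right side of (1) is an $\ell_1$-contraction of $\Delta_K$ into itself. Hence $p_t$ exists and is unique.

> **Algorithm 2: Model selection with self-financed bets**
>
> *Input:* a base algorithm, libraries $\pi_t$, and a budget $2\le B\le T/3$.
>
> Let $L=\log(T/B)$ and $M=\lceil L^2\rceil$. Let $w_0$ be the least power of two that is at least $\max\{2,\sqrt L\}$. Partition $[0,1]^K$ into $A=2^{Kd}$ dyadic cubes, with $d$ maximal subject to $A\le\sqrt L$.
>
> 1. Raise an alarm at time $0$. After each round, if at least $M$ rounds have passed since the last alarm, raise an alarm when
> $$\max_{k\le M}\ k\,\mathrm{KL}(\hat Q_k\|\hat Q_M)\ge L+(2A+2)\log(M+1).\tag{2}$$
> Here $\hat Q_k$ is the empirical distribution of the last $k$ losses over the cubes.
> 2. Call the first $\lfloor B/2\rfloor$ alarms *funded*. Set $\rho_t=1/2$ if a funded alarm occurred at time $t-w_0-1$. Otherwise set $\rho_t=B/(4T)$.
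> 3. Feed the base algorithm's output to one copy of Algorithm 1, and feed that copy's output to a second copy. Both copies use $\rho_t$ and $\pi_t$. Play the second copy's output.

The design differs from the safeguard of [28] in three ways. First, it limits the amount at stake and never excludes a strategy, so agility returns after any history. Second, a strategy makes a separate bet against each expert from one shared account. The learner therefore pays for a change once, even if it passes through several inferior experts. Third, an alarm only makes a deposit. It speeds up recovery in benign environments, and the worst-case lag bound holds even when no funded alarms remain.

Several components have precedents. The deposits follow Fixed Share [11] and the Shiryaev–Roberts procedure [24, 27]. Equation (1) is a fixed point of the kind used for swap regret [2]. Protecting a base algorithm with multiplicative bets appears in [9, 25], and coin betting was applied to changing environments in [13]. Mixing over constant bets is due to Cover [7]. Test (2) is a standard binned likelihood-ratio test, in the spirit of [18].

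We use either of two libraries.

**Grid library.** Let $g=\lceil L\rceil+1$. Take $\pi_t$ uniform on the stochastic matrices whose entries are multiples of $1/(gK)$. There are at most $(gK+1)^{K^2}$ of them.

**Plug-in library.** For each $k\ge1$, give weight $1/(k(k+1))$ to a matrix fitted to the last $w=2^k$ losses. Put $\epsilon=(\log(2K)/w)^{1/4}$. If $w\ge t$ or $\epsilon\ge1$, the matrix is the identity. Otherwise, an empirically best expert $\hat\jmath$ gets the row $e_{\hat\jmath}$. Every other expert $i$ gets a row in $\epsilon e_i+(1-\epsilon)\Delta_K$ that maximizes the empirical version of $G_i$ over that set to accuracy $\epsilon$. A fitted matrix stays fixed afterwards.

For fixed $K$, the grid library takes polylogarithmic time per round, but its size is exponential in $K^2$. The plug-in library creates $O(T\log T)$ accounts in total. It needs $O(K\log T)$ approximate concave maximizations per round, so it runs in time polynomial in $K$ and $T$.

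## 4 Regret Analysis

All our bounds for Algorithm 2 rest on one deterministic lemma. Proofs omitted here appear in the appendices.

**Lemma 2.** *On every sequence, Algorithm 1 satisfies*
$$
\sum_{t=1}^T\langle\ell_t,p_t-q_t\rangle\le\sum_{t=1}^T\rho_t.\tag{3}
$$
*For every interval $I=\{s,\dots,u\}$ and every strategy $b$ with $\pi_s(b)>0$, it also satisfies*
$$
\sum_{t\in I}\sum_ip_t(i)\log\bigl(1+\ell_t(i)-\langle\Lambda^b_{t,i},\ell_t\rangle\bigr)
\le\log\frac{1+V_I}{\rho_s\pi_s(b)}+3\sum_{t\in I}\rho_t,\tag{4}
$$
*where $V_I=\frac12\sum_{t\in I}\|p_t-q_t\|_1$ and $0\log0=0$.*

*Proof.* By (1),
$$
F'_{t+1}-F_t=\Bigl\langle\ell_t,\ F_tp_t-\sum_b\mu_t(b)(\Lambda^b_t)^\top p_t\Bigr\rangle=\langle\ell_t,q_t-p_t\rangle .
$$
Summing over $t$ and using $F'_{T+1}\ge0$ proves (3).

Let $\varrho=\sum_{t\in I}\rho_t$. The same identity gives
$$
F'_{u+1}\le F'_s+\varrho+V_I\le(1+F'_s)(1+V_I)e^{\varrho}.
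$$
On the other hand, $1-\rho_t\ge e^{-2\rho_t}$, so
$$
F'_{u+1}\ge\mu'_{u+1}(b)\ge\rho_s(1+F'_s)\pi_s(b)\,e^{-2\varrho}\prod_{t\in I}r_t(b).
$$
Thus $\sum_{t\in I}\log r_t(b)$ is at most the right side of (4). Finally,
$$
r_t(b)=\sum_ip_t(i)\bigl(1+\ell_t(i)-\langle\Lambda^b_{t,i},\ell_t\rangle\bigr),
$$
and concavity of the logarithm gives (4). ∎

Suppose that the rows of $\Lambda^b$ are optimal bets under $Q$. Then the expectation of the left side of (4) is $\sum_i\kappa_iN_i$, and the leading term on the right is $\log(1/\rho_s)\approx\log(T/B)$.

**Remark 1 (Why two layers).** A slow base algorithm can make $V_I$ as large as $|I|$, which would spoil the leading constant. The first layer reduces the lag to $O(L)$. For the second layer, the term $\log(1+V_I)$ then contributes only $O(\log L)$.

We first bound the lag after an arbitrary history.

**Theorem 3 (Robustness and Lag for Worst Case).** *On every sequence, the loss of Algorithm 2 exceeds that of its base algorithm by at most $B$. In addition, the following bounds hold for every $Q$, every history $h$ and every $n$, with $L=\log(T/B)$.*

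*(a) With the grid library and $L\ge2/\kappa$,*
$$
\sum_i\kappa_iN_i(h,n)\le L+O(\log L+nB/T),
$$
*where the implied constant depends only on $K$ and $\kappa$.*

*(b) With the plug-in library, for every $\theta\in(0,1]$,*
$$
\sum_i\kappa_iN_i(h,n)\le(1+\theta)L+O\Bigl(\frac{\log K}{(\theta\kappa)^4}+\frac{nB}T\Bigr),
$$
*where the implied constant is absolute.*

For example, with the algorithm of [5] as the base and $B=\log T$, its second-order switching bound is preserved in order.

Recovery is faster when the history is stationary.

**Theorem 4 (Lag for Benign Case).** *Run Algorithm 2 with either library on a piecewise-stationary instance, with $B\to\infty$ and $L\to\infty$. Fix $s\in\{0,\dots,S-1\}$ and $c>1/D_s$, and let $n$ satisfy $nB/T=o(L)$. Then, uniformly over the change times,*
$$
\mathbb E\sum_{\tau_s+cL<t\le\min\{\tau_s+n,\ \tau_{s+1}\}}\bigl(1-p_t(j_{s+1})\bigr)=o(L).
$$

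With a small budget, this yields the optimal dynamic regret on every such instance.

**Theorem 5 (Exact Dynamic Regret).** *For a piecewise-stationary instance, let*
$$
C^*=\sum_{s=1}^{S-1}\frac{\delta_{j_s}(P_{s+1})}{\mathrm{KL}(P_{s+1}\|P_s)}.
$$
*Every algorithm, even one that knows $P_1,\dots,P_S$, has $\liminf_T\bar R_T/\log T\ge C^*$. Algorithm 2 with $B=\log\log T$, either library and any base algorithm has $\bar R_T/\log T\to C^*$.*

Finally, we show that neither lag bound can be improved in its leading term.

**Theorem 6 (Necessity of Lag).** *Consider any $R$-robust algorithm, which may know the laws involved.*

*(a) For every $Q$ and $i\ne j(Q)$, there is a history $h$ such that, over the window defining the lag,*
$$
\kappa_iN_i(h,n)\ge L_R-2\log\lceil L_R^2/\kappa_i\rceil-5 .
$$

*(b) On a piecewise-stationary instance with $S=2$ and $j_1\ne j_2$, the expected lag at the change is at least $(1/D_1-o(1))L_R$ as $L_R\to\infty$.*

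*Proof sketch.* Draw the history from a law under which $i$ is best. Robustness forces the learner to leave $i$ in only about an $R/T$ fraction of the rounds. After a change to $Q$, it must therefore stay with $i$ until the likelihood ratio reaches about $T/R$. For (a), we choose a history law close to the law $P^*$ of Lemma 1. The log-likelihood ratio then grows at a rate close to $\kappa_i$. ∎

Together, these theorems determine the trade-off.

**Corollary 7 (Robustness–Agility Frontier).** *Fix $K$. Let $R\ge\sqrt{2T\log K}$ and $T/R\to\infty$. Taking infima over $R$-robust algorithms, for every $Q$,*
$$
\inf\sup_h\mathrm{Lag}(h,Q)=\frac{L_R}{\kappa(Q)}\pm O(\log L_R),
$$
$$
\inf\sup_h\mathrm{Cost}(h,Q)=L_R\max_{i\ne j}\frac{\delta_i(Q)}{\kappa_i(Q)}\pm O(\log L_R).
$$
*For a single change from $P$ to $Q$ with $j(P)\ne j(Q)$, the optimal expected lag is $(1/\mathrm{KL}(Q\|P)+o(1))L_R$. One $R$-robust algorithm attains all three values for all $P$ and $Q$.*

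*Proof.* The lower bounds follow from Theorem 6. For the upper bounds, run Algorithm 2 with Hedge, the grid library and $B=R/2$. This algorithm is $R$-robust, and $L=L_R+\log2$. Apply Theorems 3(a) and 4. ∎

The plug-in library attains the same leading terms in polynomial time.

**Remark 2 (Comparison with earlier results).** Since $\kappa\le\log2$, every algorithm with $\tilde O(\sqrt T)$ worst-case regret has lag at least $(\frac12-o(1))\log_2T$ after some history. No choice of learning rates avoids this, so the fast recovery observed in [28] must depend on the history. The recovery cost resembles the bandit constant of [4, 16], with a maximum over inferior experts in place of a sum. The ratio in Theorem 4 is Lorden's detection delay [20]. Here it is attained for arbitrary unknown laws by a selector that is also robust and optimal after adversarial histories.

## 5 Numerical Examples

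We evaluate the trade-off in three situations modeled on the experiments of [28]. All values are calculated from formulas.

### 5.1 Abrupt Drift with Exact Hints

In the noise-free case, the price of a fixed lag has a closed form. Here the learner sees a hint $m_t\in[0,1]^K$ before playing, and the worst case ranges over hints as well as losses.

Fix $\delta\in(0,1]$. Call round $t$ *clear for $j$* if $m_t=\ell_t$ and $\ell_t(j)+\delta\le\ell_t(i)$ for all $i\ne j$. An algorithm *adapts in $n$ rounds* if $p_t=e_j$ whenever rounds $t-n+1,\dots,t$ are all clear for $j$.

**Proposition 8.** *Let $\rho=\delta/((1+\delta)^n-1)$. The least worst-case regret of an algorithm that adapts in $n$ rounds lies between $\rho T-1$ and $\rho T+\sqrt{(T/2)\log K}$.*

For $\delta=1/2$, the unavoidable regret per round is as follows.

| Rounds to adapt, $n$ | 3 | 5 | 10 | 20 |
|---|---|---|---|---|
| Regret per round, $\rho$ | 0.21 | 0.076 | 0.0088 | 0.00015 |

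### 5.2 Mini-Batches

Let $K=2$ and $\ell=(X,1-X)$, where $X$ is the mean of $k$ independent Bernoulli variables. Suppose that their parameter changes from $0.3$ to $0.7$. Then $\mathrm{KL}(Q\|P)=0.4k\log(7/3)\approx0.34k$, whereas $\kappa(Q)\le\log1.4$ for every $k$. Larger batches drive the benign lag coefficient to zero. The worst-case coefficient stays above $2.97$.

### 5.3 Corruption

Suppose that outliers in the history resemble the future, so that $P=0.9P_0+0.1Q$ with $j(P)\ne j(Q)$. Then $\mathrm{KL}(Q\|P)\le\log10$. The lag is therefore at least $(1-o(1))\log_{10}(T/R)$, however well separated $P_0$ and $Q$ are.

## 6 Conclusion

After an unfavorable history, a selector with worst-case regret $R$ needs about $\log(T/R)$ nats of evidence to abandon a model, and this much evidence always suffices. Self-financed bets attain the limit on top of any base algorithm. Our results assume full information and, for the lag formulas, a unique best model. The additive $O(\log\log(T/R))$ precision uses a library of size exponential in $K^2$. For the polynomial-time version, we prove optimality of the leading term only.

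## A Generalization to Hints, Drift and Dependence

Now let the learner see a hint $m_t$ before choosing $p_t$. Robustness is required for all sequences of hints and losses.

A *scenario* $\mathbb Q$ is a law for the hints and losses of the $n$ rounds after a change. To avoid questions of measurable selection, we let it be either an arbitrary finitely supported law or an i.i.d. law without hints. Let $Q_k$ be the conditional law of its $k$-th loss, given its earlier rounds and its $k$-th hint. Define
$$
\mathcal I_i(h)=\mathbb E_{\mathbb Q}\sum_{k=1}^np_{\tau+k}(i)\,\kappa_i(Q_k).
$$
This is the evidence against expert $i$ that arrives while the learner still uses it. In the i.i.d. case it equals $\kappa_iN_i(h,n)$.

**Theorem 9.**

*(a) Let $0<B\le T/2$, and fix $J$ finitely supported scenarios of length $n\le T/B$. For any base algorithm, there is an algorithm whose loss is always at most $B$ larger and which satisfies, for every history and each of these scenarios,*
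$$
\sum_i\mathcal I_i(h)\le\log(T/B)+\log\bigl(J(n+1)\bigr)+3 .
$$

*(b) Let $2\le n\le T$, and suppose that $\sum_{k\le n}\kappa_i(Q_k)\ge L_R^2$ almost surely. For every $R$-robust algorithm, there is a history $h$ of length at most $T-n$ with*
$$
\mathcal I_i(h)\ge L_R-2\log n-5 .
$$

*Proof of (a).* For each start time and scenario, define a strategy whose rows in its $k$-th round are optimal bets for $Q_k$. It uses the identity after $n$ rounds, or once the observations leave the scenario's support. Run Algorithm 1 with $\rho_t=B/T$, and let $\pi_t$ be uniform on the $J$ strategies that start at time $t$. Inequality (3) gives the loss bound. Taking expectations in (4), with $V_I\le n$, gives the second claim.

*Proof of (b).* Put $x=L_R-\log(2en^2)$. We may assume $x>0$, since otherwise the claim is trivial. Let $z=\mathbf 1-e_i$, the loss vector that penalizes every expert except $i$. Let $Y_k$ and $P^*_k$ be given by Lemma 1 for $Q_k$, and put $\Sigma_k=\sum_{r\le k}\log Y_r$.

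**A decoy.** Define a law $\mathbb P$ on blocks of $n$ rounds. It generates hints by the same conditional rule as $\mathbb Q$. Its $k$-th loss is $z$ with probability $1/n$ and is drawn from $P^*_k$ otherwise. In the finitely supported case, once the path leaves the support of $\mathbb Q$, it continues with hint $0$, loss $z$ and $Y_k=1$.

Under $\mathbb P$, expert $i$ is conditionally better than every other expert by at least $1/n$ in each round. Let $f\ge0$ depend on the first $k-1$ rounds and the $k$-th hint. Applying Lemma 1 round by round, and using $(1-1/n)^{-(n-1)}\le e$, gives
$$
\mathbb E_{\mathbb Q}f\le e\,\mathbb E_{\mathbb P}\bigl[fe^{\Sigma_{k-1}}\bigr].\tag{5}
$$

**Choosing the change time.** Fill the horizon with $\lfloor T/n\rfloor\ge T/(2n)$ independent decoy blocks, followed by copies of $z$. Robustness gives $\sum_t\mathbb E[1-p_t(i)]\le nR$. Hence some block $(\tau,\tau+n]$ satisfies
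$$
\sum_{k\le n}\mathbb E[1-p_{\tau+k}(i)]\le2n^2e^{-L_R}.
$$
Keep the random history before this block, and replace the block by $\mathbb Q$. All expectations below refer to this experiment.

Let $\sigma$ be the first $k$ with $\Sigma_k>x$, or $n$ if there is none. On $\{k\le\sigma\}$ we have $\Sigma_{k-1}\le x$. Thus (5) gives
$$
\mathbb E\sum_{k\le\sigma}\bigl(1-p_{\tau+k}(i)\bigr)\le e\cdot e^x\cdot2n^2e^{-L_R}=1.\tag{6}
$$

**Evidence before $\sigma$.** By optional stopping,
$$
\mathbb E\sum_{k\le\sigma}\kappa_i(Q_k)=\mathbb E\Sigma_\sigma\le x+\log2\le L_R .
$$
If $\Sigma_\sigma\le x$, then $\sigma=n$ and the sum on the left is at least $L_R^2$. By Markov's inequality, this event has probability at most $1/L_R$.

By Lemma 1, $e^{-\Sigma_k}$ is a supermartingale. The negative part of $\Sigma_\sigma$ therefore has mean at most $\mathbb Ee^{-\Sigma_\sigma}\le1$. It follows that
$$
\mathbb E\Sigma_\sigma\ge x(1-1/L_R)-1\ge x-2.
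$$
Since $0\le\kappa_i\le1$, inequality (6) shows that the mean of $\mathcal I_i(h)$ over the history is at least $x-3>L_R-2\log n-5$. Some history attains at least the mean. ∎

## B Missing Proofs

### B.1 Useful Lemmas

We use three standard facts.

**(F1)** A sample of size $k$ from a law $H$ on $A$ symbols has at most $(k+1)^A$ possible empirical distributions. Each such distribution $\hat H$ has probability at most $e^{-k\mathrm{KL}(\hat H\|H)}$ [8, Chapter 11].

**(F2)** The divergence between two laws restricted to the dyadic partitions increases to their divergence as the partitions are refined. On a finite set, the divergence is jointly lower semicontinuous.

**(F3)** Let $\ell_1,\dots,\ell_w\in[0,1]^K$ be i.i.d., and let $\phi$ be $\beta$-Lipschitz on $[-1,1]$ with $\phi(0)=0$. Symmetrization, contraction [19, Theorem 4.12] and the sub-Gaussian maximal inequality [3, Section 2.5] give
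$$
\mathbb E\sup_{i,\ \lambda\in\Delta_K}\Bigl|\frac1w\sum_{t\le w}\phi(\langle e_i-\lambda,\ell_t\rangle)-\mathbb E\phi(\langle e_i-\lambda,\ell_1\rangle)\Bigr|\le8\beta\sqrt{\frac{2\log(2K)}w}.
$$
The largest error among the $K$ empirical mean losses has expectation at most $\sqrt{\log(2K)/(2w)}$.

**Proof of Lemma 1.** Write $Y_\lambda=1+\ell(i)-\langle\lambda,\ell\rangle\in[0,2]$. By Fatou's lemma, $G_i$ is upper semicontinuous, so its maximum is attained. The maximum is at least $G_i(e_i)=0$, so $Y>0$ almost surely under $Q$.

For any $\lambda$ and $u\in(0,1/2]$, optimality of $\lambda^*$ gives
$$
\mathbb E_Q\bigl[u^{-1}\log\bigl(1+u(Y_\lambda/Y-1)\bigr)\bigr]\le0.
$$
The integrand is at least $-2\log2$ and increases to $Y_\lambda/Y-1$ as $u\downarrow0$. Hence $\mathbb E_Q[Y_\lambda/Y]\le1$. Taking $\lambda=e_i$ and then $\lambda=e_k$ yields
$$
v:=\mathbb E_Q[1/Y]\le1,\qquad \mathbb E_Q\bigl[(\ell(i)-\ell(k))/Y\bigr]\le1-v.
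$$

Let $P^*$ be the measure with density $1/Y$ relative to $Q$, plus mass $1-v$ at $\mathbf 1-e_i$. For $k\ne i$,
$$
\mathbb E_{P^*}[\ell(i)-\ell(k)]\le(1-v)-(1-v)=0.
$$
The construction gives $\mathbb E_Qf\le\mathbb E_{P^*}[fY]$, and hence $\mathrm{KL}(Q\|P^*)\le\mathbb E_Q\log Y=\kappa_i$. Conversely, if $i$ is best under $P$, then $\mathbb E_PY\le1$. The variational formula for divergence then gives $\kappa_i\le\mathrm{KL}(Q\|P)$.

Jensen's inequality gives $\kappa_i\le\log(1+\delta_i)$. For the lower bound, move a fraction $\delta_i/2$ to a best expert and use $\log(1+y)\ge y-y^2$ for $y\ge-1/2$. ∎

**Lemma 10 (False alarms).** *If the last $M$ losses are i.i.d., then (2) holds with probability at most $B/(T(M+1))$.*

*Proof.* Let $H$ be their law over the cubes. For $k<M$, let $\hat P$ be the empirical distribution of the first $M-k$ of them. Then
$$
k\mathrm{KL}(\hat Q_k\|H)+(M-k)\mathrm{KL}(\hat P\|H)
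=k\mathrm{KL}(\hat Q_k\|\hat Q_M)+(M-k)\mathrm{KL}(\hat P\|\hat Q_M)+M\mathrm{KL}(\hat Q_M\|H).
$$
The left side therefore dominates the $k$-th term of (2). By (F1), it reaches a level $\xi$ with probability at most $(M+1)^{2A}e^{-\xi}$. Take $\xi$ to be the threshold in (2) and sum over $k<M$. The term $k=M$ is zero. ∎

For $\theta\in(0,1/2]$, call a stochastic matrix $\Lambda$ *$\theta$-good* for $Q$ if its diagonal is positive, $\Lambda_j=e_j$, and $G_i(\Lambda_i)\ge(1-\theta)\kappa_i$ for all $i$. The positive diagonal makes the logarithms in (4) bounded.

**Lemma 11 (The libraries contain good matrices).**

*(a) If $L\ge2/\kappa$, the grid contains a $1/(L\kappa)$-good matrix.*

*(b) A plug-in matrix fitted to $w$ independent draws from $Q$ is $\theta$-good with probability at least $1-40\epsilon/(\theta\kappa)$, where $\epsilon=(\log(2K)/w)^{1/4}$.*

*Proof.* (a) Take row $j$ to be $e_j$. For $i\ne j$, let $\lambda^*$ maximize $G_i$. The positive integers $\lfloor(g-1)K\lambda^*(k)\rfloor+1$ sum to at most $gK$. Hence some positive grid row $\lambda$ satisfies $\lambda\ge(1-1/g)\lambda^*$ coordinatewise. The return $Y_\lambda=\sum_k\lambda(k)(1+\ell(i)-\ell(k))$ has nonnegative terms, so
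$$
G_i(\lambda)\ge\kappa_i+\log(1-1/g)\ge\kappa_i-1/L\ge\bigl(1-1/(L\kappa)\bigr)\kappa_i.
$$

(b) We may assume $\epsilon\le\theta\kappa/40$. Apply (F3) to $\phi(y)=\log(1+(1-\epsilon)y)$, with $\beta=1/\epsilon$. The uniform error $Z$ of the empirical growth rates has mean at most $12\epsilon$. The largest error $Z'$ of the empirical mean losses has mean at most $\epsilon^2$. By Markov's inequality, both $Z\le\theta\kappa/3$ and $Z'<\kappa/2$ hold with the stated probability.

On this event $\hat\jmath=j$, because $\delta_i\ge\kappa$ for all $i\ne j$. Concavity gives $G_i(\epsilon e_i+(1-\epsilon)\lambda^*)\ge(1-\epsilon)\kappa_i$. Hence, for $i\ne j$,
$$
G_i(\Lambda_i)\ge(1-\epsilon)\kappa_i-2Z-\epsilon\ge(1-\theta)\kappa_i .
$$
The diagonal entries are at least $\epsilon$. ∎

**Lemma 12 (Recovery).** *Suppose that, after history $h$, the library $\pi_{\tau+1}$ gives positive weight to a $\theta$-good matrix $\Lambda$. Let*
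$$
\alpha=\log\frac1{\rho_{\tau+1}\pi_{\tau+1}(\Lambda)}+3+\frac{3nB}T .
$$
*Then Algorithm 2 satisfies*
$$
(1-\theta)\sum_i\kappa_iN_i(h,n)\le\alpha+\log\Bigl(1+\frac{4(2\alpha+L)}\kappa\Bigr).
$$

*Proof.* Let $I=(\tau,\tau+n]$. Large deposits in $I$ come from alarms at times in $[\tau-w_0,\tau+n)$. Alarms are at least $M\ge w_0$ rounds apart, so at most two of these occur before time $\tau+M$. By Lemma 10, the expected number of later ones is at most $nB/T$. Therefore
$$
\mathbb E\sum_{t\in I}\rho_t\le\frac{nB}{4T}+\frac12\Bigl(2+\frac{nB}T\Bigr)\le1+\frac{nB}T .
$$

Let $X_1$ and $X_2$ be the values of $\sum_i\kappa_iN_i$ for the outputs of the two layers. Each output is chosen before $\ell_t$ is drawn. Taking expectations in (4) gives
$$
(1-\theta)X_r\le\alpha+\mathbb E\log\bigl(1+V_I^{(r)}\bigr),\qquad r=1,2.\tag{7}
$$
We have $V^{(r)}_I\le n$ and $\log(1+n)\le L+nB/T\le L+\alpha$. Hence $X_1,X_2\le2(2\alpha+L)$.

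Any two distributions satisfy $\frac12\|p-q\|_1\le(1-p(j))+(1-q(j))$. It follows that
$$
\mathbb EV^{(2)}_I\le(X_1+X_2)/\kappa\le4(2\alpha+L)/\kappa.
$$
Apply Jensen's inequality in (7) with $r=2$. ∎

The next lemma adapts the change-of-measure argument of Lai [15].

**Lemma 13 (Inertia).** *Consider a piecewise-stationary instance and a change $s$ with $D_s<\infty$. Let $R\ge1$ and $L_R\to\infty$. Suppose that either $\bar R_T\le R$, or $s=1$ and the algorithm is $R$-robust. For fixed $\epsilon\in(0,1)$ and $n=\lfloor(1-\epsilon)L_R/D_s\rfloor$,*
$$
\mathbb E\sum_{k=1}^n\bigl(1-p_{\tau_s+k}(j_s)\bigr)\le(\epsilon+o(1))\,n .
$$

*Proof.* Let $\mathbb E_0$ refer to the process in which change $s$ and all later changes are omitted. Let $W'$ consist of the first $\lceil(1-\epsilon)U\rceil$ rounds of $W_s$. We claim that
$$
\sum_{t\in W'}\mathbb E_0[1-p_t(j_s)]=O(R).\tag{8}
$$
Let $\gamma>0$ be the smallest nonzero gap of $P_s$. If $s=1$ and the algorithm is $R$-robust, the sum is at most $R/\gamma$.

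Otherwise, fix $t\in W'$. The event $\tau_s\ge t$ has probability at least $\epsilon$. Given this event, round $t$ lies in segment $s$, and the first $t$ losses have their law under $\mathbb E_0$. Hence the sum is at most $\bar R_T/(\epsilon\gamma)$. This proves (8).

Since $n=O(\log T)=o(U)$, the event $\tau_s+n\notin W'$ has probability $\epsilon+o(1)$. Fix any value $\tau$ of $\tau_s$ outside this event. Put
$$
\Sigma_k=\sum_{r\le k}\log\frac{dP_{s+1}}{dP_s}(\ell_{\tau+r}),\qquad x=(1-\epsilon/2)L_R .
$$
For $k\le n$, a change of measure gives
$$
\mathbb E[1-p_{\tau+k}(j_s)\mid\tau_s=\tau]\le\Pr(\Sigma_{k-1}>x)+e^x\,\mathbb E_0[1-p_{\tau+k}(j_s)].
$$
By the strong law, $\max_{k\le n}\Sigma_k/n\to D_s$, while $x/n$ tends to a larger limit. So the first term is $o(1)$, uniformly in $k$. By (8), the second term contributes $O(e^xR/U)=O(e^{-\epsilon L_R/2})$ after averaging over $\tau$. Sum over $k$. ∎

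### B.2 Proof of Theorem 3

The deposits in each layer total at most $B/4+B/4$. Applying (3) to both layers proves the loss bound.

(a) By Lemma 11(a), we can apply Lemma 12 with $\theta=1/(L\kappa)$ and
$$
\alpha\le L+\log4+K^2\log(gK+1)+3+3nB/T.
$$
Since $1/(1-\theta)\le1+2/(L\kappa)$, the claim follows.

(b) First let $\theta\le1/2$. Choose the least $w=2^k$ for which Lemma 11(b) gives success probability at least $1/2$. Then $w=O(\log K/(\theta\kappa)^4)$.

Split the rounds after the change into blocks of length $w$. The blocks are independent, so the first one that produces a $\theta$-good matrix ends after at most $2w$ rounds in expectation. Since $\kappa_i\le1$, these rounds contribute at most $2w$.

Condition on the history at the end of that block. Apply Lemma 12 to the remaining rounds, if any, with
$$
\alpha\le L+\log(4k(k+1))+3+3nB/T=L+O(w+nB/T).
$$
The inequality $\log y\le y-1$ gives
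$$
\log\Bigl(1+\frac{4(2\alpha+L)}\kappa\Bigr)\le\log\frac1{\theta\kappa}+4\theta(2\alpha+L).
$$
The total is therefore $(1+O(\theta))L+O(w+nB/T)$, with absolute constants. Rescaling $\theta$ completes the proof. ∎

### B.3 Proof of Theorem 4

Condition on the change times, and put $k_0=\lceil cL\rceil$. For large $T$, every segment is longer than $2M+k_0+w_0$.

**A funded alarm arrives in time.** We show that, with probability $1-o(1)$, a funded alarm occurs in $[\tau_s,\tau_s+k_0]$. For $s=0$, this is the alarm at time $0$.

For $s\ge1$, use (F2) to fix a dyadic partition on which the divergence from $P_{s+1}$ to $P_s$ exceeds $1/c$. The algorithm's partition eventually refines this one. Consider time $\tau_s+k_0$. On the fixed partition, $\hat Q_{k_0}$ converges in probability to $P_{s+1}$. Since $k_0/M\to0$, the distribution $\hat Q_M$ converges in probability to $P_s$. The threshold in (2) is $L+o(L)$. By (F2), condition (2) therefore holds at this time with probability $1-o(1)$.

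When (2) holds, an alarm occurs then or has occurred in the previous $M-1$ rounds. By Lemma 10, an alarm in $(\tau_s-M,\tau_s]$ has probability at most $B/T=o(1)$. Hence an alarm occurs in $(\tau_s,\tau_s+k_0]$ with probability $1-o(1)$.

Each change lies inside the test window of at most one alarm. Apart from these alarms and the initial one, the expected number of alarms is at most $B/(M+1)$, by Lemma 10. Since $B\to\infty$ and $M\to\infty$, Markov's inequality shows that all alarms are funded with probability $1-o(1)$.

**Recovery after the alarm.** Let $\sigma$ be the first funded alarm in $[\tau_s,\tau_s+k_0]$. Let $\mathcal E$ be the event that $\sigma$ exists and, for the plug-in library, that the matrix fitted to the next $w_0$ losses is $\frac12$-good for $P_{s+1}$. These losses are independent of the past, and $w_0\to\infty$. Lemma 11 thus gives $\Pr(\mathcal E)=1-o(1)$.

On $\mathcal E$, round $\sigma+w_0+1$ has deposit $1/2$. Either library then gives weight $e^{-O(\log L)}$ to a $\frac12$-good matrix. Condition on the history at the stopping time $\sigma+w_0$, and apply Lemma 12 with $\alpha=O(\log L+nB/T)=o(L)$. The expected subsequent weight on inferior experts is $o(L)$.

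The event $\mathcal E$ is determined by time $\tau_s+k_0+w_0$. On its complement, apply Theorem 3 from that time. This contributes $\Pr(\mathcal E^c)\,O(L)=o(L)$. The rounds between $\tau_s+cL$ and $\tau_s+k_0+w_0$ contribute at most $w_0+1=o(L)$. ∎

### B.4 Proof of Theorem 5

Put $R=\log^2T$, so that $L_R\sim\log T$.

**Lower bound.** It suffices to consider horizons with $\bar R_T\le R$. Apply Lemma 13 at each change with $D_s<\infty$. The first $\lfloor(1-\epsilon)L_R/D_s\rfloor$ rounds after that change contribute at least
$$
\bigl((1-\epsilon)^2-o(1)\bigr)\,\delta_{j_s}(P_{s+1})\,\frac{\log T}{D_s}.
$$
These windows are disjoint, and every other round has nonnegative expected regret. Sum over $s$ and let $\epsilon\to0$.

**Upper bound.** With $B=\log\log T$, we have $L\sim\log T$, and Theorem 4 applies with $n=T$. For any $c_s>1/D_s$, the regret in segment $s+1$ after its first $c_sL$ rounds is $o(\log T)$. In particular $\bar R_T=O(\log T)\le R$, so Lemma 13 applies to Algorithm 2.

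If $D_s=\infty$, which includes $s=0$, we can take $c_s$ arbitrarily small. Otherwise, Lemma 13 bounds the regret in segment $s+1$ by
$$
\Bigl[\frac{1-\epsilon}{D_s}\bigl(\delta_{j_s}(P_{s+1})+\epsilon\bigr)+c_s-\frac{1-\epsilon}{D_s}+o(1)\Bigr]\log T .
$$
Let $\epsilon\to0$ and $c_s\downarrow1/D_s$, and sum over $s$. ∎

### B.5 Proof of Theorem 6

(a) Put $n_0=\lceil L_R^2/\kappa_i\rceil$. If $n_0=1$ or $n_0>T/R$, the claimed lower bound is negative. Otherwise, apply Theorem 9(b) to the i.i.d. scenario of length $n_0$. These $n_0$ rounds lie within the window defining the lag.

(b) The claim is trivial if $D_1=\infty$. Otherwise, Lemma 13 shows that the expected weight on the inferior expert $j_1$ after the change is at least $((1-\epsilon)^2-o(1))L_R/D_1$. Let $\epsilon\to0$. ∎

### B.6 Proof of Proposition 8

Let $f_k=\rho((1+\delta)^k-1)/\delta$. Then $f_1=\rho$, $f_n=1$, and
$$
f_{k+1}=(1+\delta)f_k+\rho,\qquad f_k=\rho k+\delta\sum_{r<k}f_r .
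$$

**Lower bound.** Always give the hint $m=\delta(\mathbf 1-e_2)$, and proceed in cycles. In round $k$ of a cycle, choose $\ell=m$ if $p(2)<f_k$. Otherwise choose $\ell=e_2$ and end the cycle.

After $n-1$ clear rounds, the learner must play $e_2$, because the current round might also be clear. Every cycle therefore has length at most $n$.

A completed cycle of length $k$ adds at least $f_k-\delta\sum_{r<k}f_r=\rho k$ to the regret against expert 1. An unfinished cycle of length $k<n$ adds at least
$$
-\delta\sum_{r\le k}f_r=\rho(k+1)-f_{k+1}\ge\rho k-1 .
$$
The total regret is at least $\rho T-1$.

**Upper bound.** For each expert $i$, keep a stake $c_i$, initially zero. In each round, let $\hat\jmath$ minimize the hint, and do the following.

1. Set $c_i\leftarrow\min\{1,c_i+\rho\}$.
2. Form the modified expert $(1-c_i)e_i+c_ie_{\hat\jmath}$.
3. After observing $\ell$, set $c_i\leftarrow c_i(1+\ell(i)-\ell(\hat\jmath))$.

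Step 3 changes the stake by exactly the modified expert's gain over expert $i$, and the stake stays nonnegative. The modified expert therefore loses at most $\rho T$ more than expert $i$.

By induction, in the $k$-th of $n$ consecutive clear rounds for $j$, the stake in step 2 is at least $f_k$ for every $i\ne j$. In the $n$-th round, all modified experts thus play $e_j$. Running Hedge over the $K$ modified experts proves the claim. ∎
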